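# Private Synthetic Graphs from One Sparse Network: A Sharp Threshold in Fused Gromov-Wasserstein Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sensitive networks are typically sparse and observed only once, and the rule that formed their links is unknown. We determine when such a network can be turned into a differentially private synthetic network with nearly the same distribution, in the Wasserstein metric built on the fused Gromov-Wasserstein distance. We consider all attributed random connection models on $n$ vertices with edge probabilities at most $D/n$. The latent space is arbitrary, and the connection function is unknown and merely measurable. There is a sharp threshold at $D=\frac e2\log(\epsilon n)$. Below it, a single generator, $\epsilon$-private at the vertex level, has polynomially small error for every model. Above it, the worst-case error of every generator is bounded away from zero, even under $(\epsilon,\delta)$-privacy for single edges. The main tool is an approximation theorem. At bounded degree, every such model is close in distribution to a block model whose size is polynomial in the accuracy and independent of the latent space.

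## 1 Introduction

Contact, payment and referral networks can rarely be published as they are. One remedy is to publish a synthetic network produced under differential privacy (Dwork, 2006). Since its future uses are not known in advance, the synthetic network should resemble the real one in a strong sense.

Wirth, Aminian and Reinert (2025) proposed such a notion. They compare the *distributions* of two attributed random graphs by a Wasserstein metric $d_{\mathcal F}$ whose ground metric is the fused Gromov-Wasserstein (FGW) distance. Building on He, Vershynin and Zhu (2023), they obtain a private generator with error $O((\epsilon n)^{-1/(d+1)})$ for attributes in $[0,1]^d$. In their setting only the attributes are data. The algorithm draws the edges itself, from a known Lipschitz function of the attributes. They leave open the joint protection of vertices and edges, and the case of $(\epsilon,\delta)$-privacy.

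We ask whether a guarantee in this metric is possible when the edges are data too. The input is then one observed graph, whose connection function is unknown and may depend on hidden variables. The usual approach is to estimate this function privately (Borgs et al., 2015, 2018; Chen et al., 2024). Consistency of those estimators needs growing degrees, and their rates need a function that is close to a step function. At bounded degree, consistent estimation is impossible even for two-block models and without privacy (Mossel et al., 2015).

We show that generation is nevertheless possible, and we find where it stops being possible. Our only modelling assumption is that edges are independent given the vertex types, with probabilities at most $D/n$.

First, we prove that every such model is close in $d_{\mathcal F}$ to a small block model. Without attributes, $O(De^{D/2}\tau^{-2})$ blocks give accuracy $\tau$. For fixed $\tau$ and large $D$, $e^{(1/e+o(1))D}$ blocks suffice. The constant $1/e$ is the capacity of the Poisson channel with unit peak intensity. It enters because the edges at a vertex carry only about $D/e$ nats of information on its type.

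Second, we turn this into a generator that protects each vertex together with its attribute and all its edges. Its error is polynomially small whenever
$$D\le(1-\beta)\,\tfrac e2\log(\epsilon n)$$
for a fixed $\beta>0$. For fixed $D$ and $d\le2$, the error is $n^{-1/6}+(\epsilon n)^{-1/5}$ up to logarithms, whatever the latent space. The guarantee tolerates misspecification, and so extends to heavy-tailed degrees.

Third, we prove that the constant $e/2$ is exact. If $D\ge(1+\beta)\frac e2\log(\epsilon n)$, no generator is uniformly accurate, even under $(\epsilon,\delta)$-edge privacy. The threshold is therefore the same for vertex and edge privacy, and for pure and approximate privacy.

These results are information-theoretic: our generator does not run in polynomial time.

Section 2 fixes the privacy notions and distances. Section 3 describes the models and the generator. Section 4 states the guarantees with proof sketches, and Section 5 concludes. Further related work and complete proofs are in the appendices.

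## 2 Preliminaries

Let $\Omega=[0,1]^d$ carry the maximum norm, where $d=0$ means that there are no attributes. An attributed graph $G=(x,A)$ consists of $x\in\Omega^n$ and the adjacency matrix $A$ of a simple graph on $[n]$. We write $\mathbb G$ for the set of these, and $Pf$ for the mean of $f$ under a law $P$. Logarithms are natural unless a base is given.

### 2.1 Differential privacy

Two graphs are *vertex neighbours* if they differ only in the attribute and the edges of one vertex. They are *edge neighbours* if they differ in one edge. A randomized algorithm $\mathcal M$ is $(\epsilon,\delta)$-private for either relation if
$$\mathbb P(\mathcal M(G)\in S)\le e^\epsilon\,\mathbb P(\mathcal M(G')\in S)+\delta$$
for all neighbours $G,G'\in\mathbb G$ and all measurable $S$. We omit $\delta$ when it is zero. Every $\epsilon$-vertex private algorithm is $(\epsilon,\delta)$-edge private.

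### 2.2 Fused Gromov-Wasserstein distance

Fix a public number $D\in[1,n]$. We use the FGW distance of Vayer et al. (2020) with exponents $p=q=1$, uniform vertex masses and edge cost $n/D$:
$$d_{FGW}(G,G')=\min_{\Pi}\Big\{\frac1n\sum_{i,u}\|x_i-x'_u\|\,\Pi_{iu}+\frac1{nD}\sum_{i,j,u,v}|A_{ij}-A'_{uv}|\,\Pi_{iu}\Pi_{jv}\Big\}.$$
The minimum is over doubly stochastic matrices. Composing such matrices gives the triangle inequality.

The edge cost $n/D$ measures errors relative to $nD$ edges. With a constant edge cost, all sparse graphs would be structurally close to the empty graph. We weight the two terms equally, since any other fixed positive weights only change constants.

Restricting $\Pi$ to permutation matrices gives an edit distance $d_{ed}$, in which one edge costs $2/(nD)$. The two distances are equivalent. For graphs without attributes this is due to Pikhurko (2010).

**Lemma 2.1.** $d_{FGW}\le d_{ed}\le3\,d_{FGW}$.

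Let $\mathcal F$ be the set of functions on $\mathbb G$ that are 1-Lipschitz for $d_{FGW}$. Following Wirth et al. (2025), put
$$d_{\mathcal F}(P,Q)=\sup_{f\in\mathcal F}|Pf-Qf|=\min\mathbb E\,d_{FGW}(G,G'),$$
where the minimum is over couplings of $G\sim P$ and $G'\sim Q$. The equality is Kantorovich duality, and both extrema are attained because $\mathbb G$ is compact.

Thus $d_{\mathcal F}(P,Q)\le\tau$ gives a coupling under which the whole graphs are isomorphic after $O(\tau nD)$ expected edge changes. This controls the maximum cut, minimum bisection, matching number and independence number simultaneously.

**Remark 2.2.** One cannot ask for a private graph close to the observed graph itself. Let $G$ be Erdős–Rényi with edge probability $D/n$, and fix $D>4$ and $\epsilon$. For a fixed graph with at most $nD$ edges, the probability that some relabelling shares $2n$ edges with $G$ is at most
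$$n!\,2^{nD}(D/n)^{2n}=e^{-(1+o(1))n\log n}.$$
The law of an $\epsilon$-vertex private output is at most $e^{\epsilon n}$ times a law that does not depend on $G$. So with high probability the output has more than $nD$ edges, or shares fewer than $2n$ of the roughly $nD/2$ edges of $G$. In both cases its distance from $G$ is bounded below.

## 3 Private synthetic graph generation

### 3.1 Graph model

Let $\mathcal Z$ be any measurable space of *types*. Let $x:\mathcal Z\to\Omega$ be measurable, and let $\kappa:\mathcal Z^2\to[0,D/n]$ be symmetric and measurable. Given types $z_1,\dots,z_n$, vertex $i$ has attribute $x(z_i)$, and each pair $\{i,j\}$ is joined independently with probability $\kappa(z_i,z_j)$. The types are not observed.

In a *random design*, the types are i.i.d. with some law $\mu$. In a *fixed design* they are deterministic, which allows any attributes and any symmetric matrix of edge probabilities bounded by $D/n$. Let $\mathcal P(n,D)$ be the set of all laws of either kind. A *$k$-block model* is a random design with $\mu$ uniform on $\mathcal Z=[k]$.

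A *generator* is a randomized map $\mathcal M:\mathbb G\to\mathbb G$. Write $\mathcal MP$ for the law of $\mathcal M(G)$ when $G\sim P$. Define
$$R_{\rm vertex}=\inf_{\mathcal M}\ \sup_{P\in\mathcal P(n,D)}d_{\mathcal F}(\mathcal MP,P),$$
where $\mathcal M$ ranges over $\epsilon$-vertex private generators. Define $R_{\rm edge}\le R_{\rm vertex}$ in the same way with $(\epsilon,\delta)$-edge private generators. Without privacy this risk would be zero, since $\mathcal M$ could return its input.

### 3.2 The private generator

The generator compares candidate block models with the input on finitely many test functions. We first make these functions insensitive to a single vertex. Put
$$\Delta=6D+3\log_2n,\qquad L=\frac{1+4\Delta/D}{n},$$
and let $\mathbb G_\Delta$ be the set of graphs with maximum degree at most $\Delta$. Define
$$\rho(G,G')=\min_{\phi,U}\Big\{L|U|+\frac1n\sum_{i\notin U}\|x_i-x'_{\phi(i)}\|+\frac1{nD}\sum_{i,j\notin U}|A_{ij}-A'_{\phi(i)\phi(j)}|\Big\},$$
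where $\phi$ is a permutation and $U\subseteq[n]$. For $f\in\mathcal F$ let
$$\tilde f(G)=\inf_{G'\in\mathbb G_\Delta}\{f(G')+\rho(G,G')\}.$$

> **Algorithm 1 (Private block model generator).**
>
> **Input:** a graph $G\in\mathbb G$, and parameters $D$, $\epsilon$, $k$.
>
> **List the candidates.** Let $\mathcal N$ be the set of $k$-block models whose attribute coordinates are multiples of $1/n$ and whose edge probabilities are multiples of $D/n^2$.
>
> **Choose the tests.** For all $Q,Q'\in\mathcal N$, fix $f\in\mathcal F$ with $Qf-Q'f=d_{\mathcal F}(Q,Q')$. Let $\mathcal T$ consist of the corresponding functions $\tilde f$. This step does not use $G$.
>
> **Select a model.** Put $\operatorname{sc}(G,Q)=\max_{t\in\mathcal T}|t(G)-Qt|$. Draw $\hat Q\in\mathcal N$ with probability proportional to $\exp(-\epsilon\operatorname{sc}(G,\hat Q)/(2L))$.
>
> **Output:** the model $\hat Q$ and a graph drawn from it.

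**Proposition 3.1.** *For every $f\in\mathcal F$:*

1. *$|\tilde f(G)-\tilde f(G')|\le L$ for all vertex neighbours $G,G'$;*
2. *$\tilde f$ is 3-Lipschitz for $d_{FGW}$;*
3. *$|P\tilde f-Pf|\le4/n$ for all $P\in\mathcal P(n,D)$.*

*Moreover, Algorithm 1 is $\epsilon$-vertex private.*

Privacy holds for all inputs, whether or not they follow the model. Further graphs can be drawn from $\hat Q$ at no privacy cost.

## 4 Theoretical guarantees on utility

Put $d'=\max\{d,2\}$. For $0<\theta\le1/d'$, define
$$c_\theta=(1-\theta)^{(1-\theta)/\theta}.$$
Then $c_{1/2}=1/2$, and $c_\theta\to1/e$ as $\theta\to0$. Unless stated otherwise, constants $C$ depend only on $d$ and $\theta$.

### 4.1 Approximation by block models

Let $\Lambda(k)=1$ if $\theta d<1$, and $\Lambda(k)=\log(2k)$ if $\theta d=1$.

**Theorem 4.1.** *Let $n\ge4$, $1\le D\le\sqrt n$ and $1\le k\le n$. For every $P\in\mathcal P(n,D)$ there is a $k$-block model $Q$ with*
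$$d_{\mathcal F}(P,Q)\le C\,\Lambda(k)\Big(\frac{De^{c_\theta D}}{k}\Big)^{\theta}.$$

The connection function itself admits no such approximation. Even in the weak cut norm, accuracy $\tau$ can require exponentially many blocks in $1/\tau$ (Frieze and Kannan, 1999; Conlon and Fox, 2012).

**Sketch of the proof of Theorem 4.1.** Sample $k$ types from $\mu$, and switch the vertices one at a time from $\mu$ to the empirical law of this sample. Given the other types, one vertex is a noisy channel from its type to its neighbourhood. This channel has capacity at most about $D/e$, so a sample much larger than $e^{D/e}$ reproduces its output law. The channel depends on the sample through the vertices already switched. We remove this dependence by adding about $n/D$ auxiliary vertices, which makes the channel symmetric between part of the sample and an independent copy. They raise the capacity by only $O(1)$.

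### 4.2 Accuracy of Algorithm 1

**Theorem 4.2.** *Let $n,D,k$ be as in Theorem 4.1. Let $P$ be any law on $\mathbb G$, and run Algorithm 1 on $G\sim P$. Then*
$$\mathbb E\,d_{\mathcal F}(\hat Q,P)\le7\inf_{P'\in\mathcal P(n,D)}d_{\mathcal F}(P,P')+C\log^2n\,\bigg[\Big(\frac{De^{c_\theta D}}k\Big)^\theta+\frac k{\sqrt n}+\frac{k^2}{\epsilon n}\bigg].$$
*The same bound holds for $d_{\mathcal F}(\mathcal MP,P)$, where $\mathcal M(G)$ is the output graph.*

**Sketch of the proof of Theorem 4.2.** By Theorem 4.1, some candidate is close to $P'$. There are $e^{O(k^2\log n)}$ tests, and each has fluctuations of order $L\sqrt n$. One graph therefore determines the means of all tests simultaneously. The exponential mechanism contributes the last term.

### 4.3 Lower bounds for all private generators

For the rest of Section 4 we assume
$$n\to\infty,\qquad n^{-1+c_0}\le\epsilon\le1,\qquad0\le\delta\le\epsilon/100,\qquad1\le D\le n,\tag{1}$$
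where $c_0>0$ and $d$ are fixed.

**Theorem 4.3.** *Assume (1). The following hold for all large $n$.*

1. *For each fixed $\beta>0$ there is $c(\beta)>0$ such that $R_{\rm edge}\ge c(\beta)$ whenever $D\ge(1+\beta)\frac e2\log(\epsilon n)$. This holds even for $d=0$.*
2. *If $d\ge1$, then $R_{\rm edge}\ge c\,(\epsilon nD)^{-1/(2d)}$ for an absolute constant $c>0$.*

**Sketch of the proof of Theorem 4.3.** Some vertices receive one of $k$ hidden tags, and a random bit decides whether each pair of tags may be joined. If $k^2\gg\epsilon nD$, each bit affects too few edges for a private output to reveal much about it. On the other hand, an accurate output reveals the bits as soon as its tags can be recovered. In part 2, the attributes give the tags. In part 1, most vertices form a rigid reference structure, and each tag is encoded in the edges to this structure. Such a code can be decoded when $\log k<D/e$.

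### 4.4 Choice of parameters

Combining the two sides gives the main result.

**Theorem 4.4 (Sharp threshold).** *Assume (1), fix $\beta\in(0,1)$, and put $D^*=\frac e2\log(\epsilon n)$. There is $c=c(\beta,d)>0$ such that, for large $n$,*
$$R_{\rm edge}\le R_{\rm vertex}\le(\epsilon n)^{-c}\quad\text{if }D\le(1-\beta)D^*,$$
$$R_{\rm vertex}\ge R_{\rm edge}\ge c\quad\text{if }D\ge(1+\beta)D^*.$$

*Proof.* The second line is Theorem 4.3. For the first, choose $\theta$ so small that $ec_\theta(1-\beta)\le1-\beta/2$. Then $e^{c_\theta D}\le(\epsilon n)^{1/2-\beta/4}$. Take $k=\lceil(\epsilon n)^{1/2-\beta/8}\rceil$. Each term in the bracket of Theorem 4.2 is $O(D^\theta(\epsilon n)^{-\beta\theta/8})$, and (1) absorbs the logarithms. ∎

For bounded degrees, take $\theta=1/d'$ and $k=\lceil\min\{n^{d'/(2d'+2)},(\epsilon n)^{d'/(2d'+1)}\}\rceil$ in Theorem 4.2.

**Corollary 4.5.** *For fixed $D$,*
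$$R_{\rm vertex}\le C(d,D)\log^2n\,\Big(n^{-1/(2d'+2)}+(\epsilon n)^{-1/(2d'+1)}\Big).$$

The rate depends only on the dimension of the observed attributes. Table 1 compares it with the lower bound.

| Attribute dimension | Algorithm 1 | Lower bound for any private generator |
|---|---|---|
| $d=0$ | $n^{-1/6}$ | not addressed |
| $d=1$ | $n^{-1/6}$ | $n^{-1/2}$ |
| $d\ge2$ | $n^{-1/(2d+2)}$ | $n^{-1/(2d)}$ |

*Table 1: Worst-case error for fixed $D$ and $\epsilon$, up to logarithmic factors.*

Because the threshold grows with $n$, we can also treat unbounded kernels. Examples are Chung–Lu models with power-law weights of finite mean.

**Corollary 4.6.** *Fix $\epsilon\in(0,1]$. There are $c=c(d)>0$ and an $\epsilon$-vertex private algorithm with the following property for large $n$. Let $P$ be any random design with $\kappa=\min\{1,W/n\}$, where $W\ge0$ is symmetric and integrable. Then*
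$$\mathbb E\,d^{(1)}_{\mathcal F}(\hat Q,P)\le7\iint(W-\log n)_+\,d\mu\,d\mu+n^{-c},$$
*where $d^{(1)}_{\mathcal F}$ is the distance defined with $D=1$. In particular, the error tends to zero for every fixed integrable $W$.*

*Proof.* Run Algorithm 1 with $D=\log n$, choosing $k$ as in Theorem 4.4 for $\beta=1/5$. Let $P'$ have connection function $\min\{W,D\}/n$. Deleting the excess edges gives $d_{\mathcal F}(P,P')\le D^{-1}\iint(W-D)_+$. Now apply Theorem 4.2 and $d^{(1)}_{\mathcal F}\le D\,d_{\mathcal F}$. ∎

## 5 Conclusion and Future Works

One observed sparse network suffices to generate a vertex private network with nearly the same distribution, without any regularity of the connection function. This holds uniformly up to $D=\frac e2\log(\epsilon n)$ and fails beyond it, even under much weaker privacy.

The exact exponent at bounded degree remains open, as Table 1 shows. It is also open which subclasses admit a generator that runs in polynomial time. Finally, the proof of Theorem 4.1 uses the model mainly through the capacity of the channel at one vertex. This suggests looking for similar thresholds for directed edges, weighted edges and models with clustering.

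## A More Related Works

**Private network models.** The squared-error bounds of Borgs et al. (2018) and Chen et al. (2024) contain the distance from the true graphon to the nearest $k$-block graphon. They also contain a term of order $\log k/\bar D$ or $k/\bar D$, respectively, where $\bar D$ is the average degree. Neither kind of term appears in Theorem 4.2. The mechanism of Liu et al. (2025) is computationally feasible, but uses a known link function, a fixed latent dimension and a hold-out set of vertices. Klopp and Zadik (2026) and Marchis et al. (2026) study the recovery of communities, and Eliáš et al. (2026) the release of cuts under edge privacy. Private sampling from independent records was studied by Raskhodnikova et al. (2021).

**Distances between graph distributions.** Bollobás and Riordan (2011) asked when two sparse models can be coupled within small edit distance. Hirst (2019) studied this for planted bisections. Schuhmacher and Wirth (2024) bound Wasserstein distances between spatial random graphs in terms of differences of intensities and connection functions. Theorem 4.1 applies even when the connection functions are far apart.

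**Techniques.** Lemma C.1 is a soft-covering estimate in the tradition of Wyner (1975), Han and Verdú (1993) and Yagli and Cuff (2019), combined with the multiscale argument of Dudley (1969). The Poisson capacity is due to Kabanov (1978). Switching one vertex at a time is Lindeberg's replacement method.

Algorithm 1 combines minimum distance selection (Yatracos, 1985; Bun et al., 2019), the exponential mechanism (McSherry and Talwar, 2007), and Lipschitz extension from bounded-degree graphs (Blocki et al., 2013; Kasiviswanathan et al., 2013). Identifying vertices through their edges to a rigid subgraph goes back to the attack of Backstrom et al. (2007).

## B Proofs and details of Sections 2 and 3

**Proof of Lemma 2.1.** The first inequality is immediate. For the second, let $A,A'$ be any real square matrices of equal size, and let $\Pi$ be doubly stochastic. By Birkhoff's theorem there are i.i.d. random permutations $\phi_1,\phi_2,\phi_3$ with $\mathbb P(\phi_1(i)=u)=\Pi_{iu}$. Put $T_{ab}=\sum_{i,j}|A_{ij}-A'_{\phi_a(i)\phi_b(j)}|$. Two applications of the triangle inequality give
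$$T_{11}\le T_{12}+\sum_{u,j}|A'_{u\phi_2(j)}-A'_{u\phi_1(j)}|\le T_{12}+T_{32}+T_{31},$$
where the second step substitutes $u=\phi_3(i)$. Hence
$$\mathbb E\sum_{i,j}|A_{ij}-A'_{\phi_1(i)\phi_1(j)}|\le3\sum_{i,j,u,v}|A_{ij}-A'_{uv}|\,\Pi_{iu}\Pi_{jv}.\tag{2}$$
The expected attribute cost of $\phi_1$ equals that of $\Pi$. ∎

**Proof of Proposition 3.1.** The function $\rho$ is symmetric. It satisfies the triangle inequality, because $(\phi,U)$ and $(\phi',U')$ compose to $(\phi'\circ\phi,\,U\cup\phi^{-1}U')$. So $\tilde f$ is 1-Lipschitz for $\rho$. Since $\rho\le L$ on vertex neighbours, and $\rho\le d_{ed}\le3d_{FGW}$, parts 1 and 2 follow.

Now let $G,G'\in\mathbb G_\Delta$. Putting a vertex in $U$ saves at most $1/n+4\Delta/(nD)=L$, so $\rho(G,G')\ge d_{FGW}(G,G')$. Hence $\tilde f=f$ on $\mathbb G_\Delta$. Elsewhere $|\tilde f-f|\le4n$, because $d_{ed}\le2n$. Under $P\in\mathcal P(n,D)$, Chernoff's bound gives $\mathbb P(G\notin\mathbb G_\Delta)\le n2^{-\Delta}\le n^{-2}$. This proves part 3.

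By part 1, passing to a vertex neighbour changes each selection weight, and their sum, by a factor of at most $e^{\epsilon/2}$. So $\hat Q$ is $\epsilon$-vertex private. Sampling from it is post-processing. ∎

## C Proofs and details of Section 4

### C.1 Proof of Theorem 4.1

*Step 1: Changing one vertex.* Let $w=(w_1,\dots,w_N)$ be a list of types. For $z\in\mathcal Z$, let $R_z$ be the law of a random set $y\subseteq[N]$ that contains each $j$ independently with probability $\kappa(z,w_j)$. Call $g:\Omega\times2^{[N]}\to\mathbb R$ *admissible* if
$$|g(x,y)-g(x',y)|\le\|x-x'\|\qquad\text{and}\qquad|g(x,y)|\le h_0(y):=1+2|y|/D.$$
For a finite signed measure $\nu$ on $\mathcal Z$, define the seminorm
$$\|\nu\|_w=\sup_{g\text{ admissible}}\Big|\int\sum_yR_z(y)\,g(x(z),y)\,\nu(dz)\Big|.$$
It does not depend on the order of $w$. Appending entries to $w$ cannot decrease it, since $g$ may ignore them.

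Consider two graph laws $P_1,P_2$ built with the same $\kappa$ and $x$ from random type vectors. Suppose the list $w$ of types of the vertices other than $i$ has the same law in both. Let $\nu_{1,w}$ and $\nu_{2,w}$ be the conditional laws of the type of $i$. Then
$$d_{\mathcal F}(P_1,P_2)\le\frac1n\,\mathbb E\|\nu_{1,w}-\nu_{2,w}\|_w.\tag{3}$$
To see this, condition on $w$ and on the edges not at $i$. Given $w$, these edges are independent of the type and the edges of $i$. Let $G_{x,y}$ be the graph in which $i$ has attribute $x$ and neighbourhood $y$. For $f\in\mathcal F$, the function $n(f(G_{x,y})-f(G_{0,\emptyset}))$ is admissible, and (3) follows.

*Step 2: A soft-covering bound.*

**Lemma C.1.** *Let $w$ have length $N\le n+K$, where $K\ge0$. Let $z_1,\dots,z_m$ be any types, and let $\sigma_1,\dots,\sigma_m$ be independent uniform signs. Then*
$$\mathbb E\Big\|\frac1m\sum_{a=1}^m\sigma_a\delta_{z_a}\Big\|_w\le e^{3KD/n}\,\psi(m),\qquad\psi(m):=C\Lambda(m)\Big(\frac{e^{c_\theta D}}m\Big)^\theta.$$

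*Proof.* Put $s=1/(1-\theta)\in(1,2]$, so that $c_\theta^{1-s}=s$. Put $p=-\log(1-D/n)$. The assumptions $n\ge4$ and $D\le\sqrt n$ give $p\le(D+1)/n$. For $0\le u\le p$ and $v=c_\theta p$, the Poisson probabilities satisfy
$$\sum_{j\ge0}{\rm Poi}_u(j)^s\,{\rm Poi}_v(j)^{1-s}=\exp\big(su(u/p)^{s-1}-su+(s-1)v\big)\le e^{(s-1)c_\theta p}.$$
By Jensen's inequality, merging the outcomes $j\ge1$ cannot increase the left side. Every edge probability equals $1-e^{-u}$ for some $u\le p$. Let $q$ be the law of a subset of $[N]$ that contains each element independently with probability $1-e^{-v}$. Multiplying over coordinates gives
$$\sum_yR_z(y)^sq(y)^{1-s}\le\Gamma^{s-1}\quad\text{for all }z,\qquad\Gamma:=e^{c_\theta pN}.\tag{4}$$

Let $\mathcal Q_\ell$ be the partition of $\Omega$ into $2^{\ell d}$ dyadic cubes. For a function $h\ge0$, put
$$X_\ell(h)=\frac1m\sum_{B\in\mathcal Q_\ell}\sum_yh(y)\Big|\sum_{a:\,x(z_a)\in B}\sigma_aR_{z_a}(y)\Big|.$$
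For real numbers $r_a$ we have $\mathbb E|\sum_a\sigma_ar_a|\le\|r\|_2\le\|r\|_s$. Next apply Hölder's inequality over the pairs $(B,y)$, with exponents $1/\theta$ and $s$. Together with (4), this gives
$$\begin{aligned}\mathbb EX_\ell(h)&\le\frac1m\Big(2^{\ell d}\sum_yq(y)h(y)^{1/\theta}\Big)^\theta\Big(\sum_{a,y}R_{z_a}(y)^sq(y)^{1-s}\Big)^{1/s}\\&\le\|h\|_{L^{1/\theta}(q)}\Big(\frac{2^{\ell d}\,\Gamma}m\Big)^\theta.\end{aligned}$$

Expand an admissible $g(x,y)$ as a telescoping sum along the centres of the dyadic cubes containing $x$, down to level $J=\lceil\log_2m\rceil$. The increment at level $\ell$ is at most $2^{-\ell}$ in absolute value, and is constant in $x$ on each cube of $\mathcal Q_\ell$. So the seminorm in the lemma is at most
$$X_0(h_0)+\sum_{\ell=1}^J2^{-\ell}X_\ell(1)+2^{-J}.$$

Under $q$, the size $|y|$ is binomial with mean at most $pN$. Hence $\|h_0\|_{L^{1/\theta}(q)}\le C(1+N/n)\le2Ce^{KD/n}$. Moreover $\Gamma^\theta\le Ce^{\theta c_\theta D}e^{2KD/n}$ and $\sum_{\ell\le J}2^{-\ell(1-\theta d)}\le C\Lambda(m)$. Combining these bounds proves the lemma. ∎

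*Step 3: Random designs.* We may assume $k\ge D$, since $d_{\mathcal F}\le3$ on $\mathcal P(n,D)$. Let $\xi_1,\dots,\xi_k$ be i.i.d. from $\mu$, with empirical law $\mu_\xi$. The random design with type law $\mu_\xi$ is a $k$-block model $Q_\xi$.

Let $I_1,I_2,\dots$ be independent and uniform on $[k]$. For $i=1,\dots,n$ in turn, replace the type of vertex $i$ by $\xi_{I_i}$. Applying (3) conditionally on $\xi$ gives
$$\mathbb E\,d_{\mathcal F}(P,Q_\xi)\le\frac1n\sum_{i=1}^n\mathbb E\|\mu_\xi-\mu\|_{w^{(i)}}.\tag{5}$$
Here $w^{(i)}$ consists of $\xi_{I_1},\dots,\xi_{I_{i-1}}$ and $n-i$ fresh draws from $\mu$.

Fix $i$, write $w=w^{(i)}$, and put $m=\lceil k/D\rceil\le\min\{k,2k/D\}$. The measure $\mu_\xi$ is the average of the empirical laws of all subsamples of size $m$. The joint law of $(\xi,w)$ is invariant under permuting the coordinates of $\xi$. Let $\xi'_1,\dots,\xi'_m$ be fresh draws from $\mu$. Convexity and Jensen's inequality give
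$$\mathbb E\|\mu_\xi-\mu\|_w\le\mathbb E\Big\|\frac1m\sum_{a\le m}\delta_{\xi_a}-\mu\Big\|_w\le\mathbb E\Big\|\frac1m\sum_{a\le m}(\delta_{\xi_a}-\delta_{\xi'_a})\Big\|_w.$$

Extend $w$ to a list $w^+$ by appending $\xi'_{I_j}$ for every $j<i$ with $I_j\le m$. This adds $K\sim{\rm Bin}(i-1,m/k)$ entries and does not decrease the seminorm.

Given $(I_j)$, exchanging $\xi_a$ and $\xi'_a$ for any $a\le m$ preserves the joint law and only reorders $w^+$. We may therefore multiply the differences $\delta_{\xi_a}-\delta_{\xi'_a}$ by independent uniform signs. Conditioning on everything except the signs, the triangle inequality and Lemma C.1 give
$$\mathbb E\|\mu_\xi-\mu\|_w\le2\psi(m)\,\mathbb Ee^{3KD/n}\le2\psi(m)\exp\Big(\frac{2n}D\big(e^{3D/n}-1\big)\Big)\le C\psi(m).$$
By (5), some realization of $\xi$ satisfies the claimed bound.

*Step 4: Fixed designs.* Take $\mathcal Z=[n]$, and let $\mu$ be uniform. We compare $P$ with the random design $P^\mu$. Functions in $\mathcal F$ are invariant under relabelling, so we may assign the fixed types by a uniform random permutation $\pi$. For $i=1,\dots,n$ in turn, replace $\pi(i)$ by an independent draw from $\mu$.

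At step $i$, the list $w$ consists of $i-1$ independent draws and the set $V=\{\pi(j):j>i\}$. Given $w$, the type $\pi(i)$ has the uniform law $\mu_U$ on $U=[n]\setminus V$. For $i=n$ we have $\mu_U=\mu$. For $i<n$ we have $\mu_U-\mu=\frac{n-i}n(\mu_U-\mu_V)$.

Put $m_i=\min\{i,n-i,\lceil n/D\rceil\}$. Draw $u_1,\dots,u_{m_i}$ from $U$ and $v_1,\dots,v_{m_i}$ from $V$, uniformly without replacement. Append the $u_a$ to $w$ to obtain $w^+$. By Jensen's inequality and monotonicity,
$$\mathbb E\|\mu_U-\mu\|_w\le\mathbb E\Big\|\frac1{m_i}\sum_a(\delta_{u_a}-\delta_{v_a})\Big\|_{w^+}.$$
Condition on the independent draws and on the set $V\cup\{u_1,\dots,u_{m_i}\}$. Then $(u_a,v_a)_a$ is a uniform tuple of distinct elements of that set, so signs may again be inserted. Lemma C.1 with $K=m_i\le2n/D$ bounds the right side by $2e^6\psi(m_i)$.

Since $\frac1n\sum_{i<n}m_i^{-\theta}\le5(D/n)^\theta$, inequality (3) yields
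$$d_{\mathcal F}(P,P^\mu)\le C\Lambda(n)\big(De^{c_\theta D}/n\big)^\theta.$$
For $k\le n$ we have $\Lambda(n)n^{-\theta}\le C\Lambda(k)k^{-\theta}$. Applying Step 3 to $P^\mu$ completes the proof. ∎

### C.2 Proof of Theorem 4.2

Fix $Q\in\mathcal N$. Use the test chosen for the pair $(\hat Q,Q)$, together with Proposition 3.1(3), to get
$$d_{\mathcal F}(\hat Q,Q)\le\operatorname{sc}(G,\hat Q)+\operatorname{sc}(G,Q)+8/n.$$
The selection distribution has entropy at most $\log|\mathcal N|$, and its normalizing sum is at least the weight of $Q$. Therefore
$$\mathbb E[\operatorname{sc}(G,\hat Q)\mid G]\le\operatorname{sc}(G,Q)+\frac{2L}\epsilon\log|\mathcal N|.$$
By Proposition 3.1(2), the score is 3-Lipschitz in $G$. For $G'\sim Q$, it follows that
$$\mathbb E\operatorname{sc}(G,Q)\le3d_{\mathcal F}(P,Q)+\mathbb E\operatorname{sc}(G',Q).$$

Generate $G'$ from $n$ independent blocks. Block $i$ holds the type of $i$ and the uniform variables that decide its edges to earlier vertices. Changing one block gives a vertex neighbour. By Proposition 3.1(1) and the bounded differences inequality, each $t(G')-Qt$ is sub-Gaussian with variance proxy $nL^2/4$. Hence $\mathbb E\operatorname{sc}(G',Q)\le L\sqrt{n\log(2|\mathcal N|^2)}$. Altogether,
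$$\mathbb E\,d_{\mathcal F}(\hat Q,P)\le7d_{\mathcal F}(P,Q)+2L\sqrt{n\log(2|\mathcal N|^2)}+\frac{2L}\epsilon\log|\mathcal N|+\frac8n.$$

We have $L\le C(\log n)/n$ and $\log|\mathcal N|\le(k^2+kd)\log(n+1)$. Given $P'\in\mathcal P(n,D)$, take the block model from Theorem 4.1 and round it to some $Q\in\mathcal N$. Rounding costs at most $2/n$ in $d_{\mathcal F}$, which proves the bound. The last assertion follows by convexity, since $\mathcal MP=\mathbb E\hat Q$. ∎

### C.3 Proof of Theorem 4.3

Both parts use random designs of the following form. The type space is finite, and each type has a *tag* in $\{0,1,\dots,k\}$. Each nonzero tag has probability $\gamma/k$, where $\gamma\in(0,1]$ is fixed.

For every unordered pair $r$ of distinct nonzero tags there is a bit $b_r$. Vertices whose tags form the pair $r$ are joined with probability $b_rD/n$. Nothing else depends on $b$. Call the resulting law $P_b$, and let the bits be independent and uniform.

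A *configuration* $\omega$ is a graph together with the types of its vertices, which determine the attributes. Let $N_r(\omega)$ count the edges with tag pair $r$, and put
$$\lambda=\mathbb E[N_r\mid b_r=1]=\frac{(n-1)D\gamma^2}{k^2},\qquad M=\mathbb E\sum_rN_r=\binom k2\frac\lambda2.$$
Then $M\sim\gamma^2nD/4$ as $n,k\to\infty$.

**Lemma C.2.** *Assume (1), $k\to\infty$ and $\epsilon(\lambda+2D/k)\le1/100$. Let $\eta>0$, possibly depending on $n$. Suppose that a set $\mathcal C$ of configurations, not depending on $b$, has probability at least $0.995$ when $b$ is random. Suppose also that*
$$\omega,\omega'\in\mathcal C,\quad d_{FGW}(G,G')\le2\eta\quad\Longrightarrow\quad\sum_r|N_r(\omega)-N_r(\omega')|\le M/100,\tag{6}$$
*where $G,G'$ are the graphs of $\omega,\omega'$. Then $R_{\rm edge}\ge\eta/100$ for large $n$.*

*Proof.* Separating equal, overlapping and disjoint pairs of vertex pairs gives
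$$\operatorname{Var}\sum_rN_r\le M+nD^2+M^2\Big/\binom k2=o(M^2).$$
By shrinking $\mathcal C$, we may assume that $|\sum_rN_r-M|\le M/100$ on $\mathcal C$ and that $\mathbb P(\mathcal C)\ge0.99$.

The same case distinction gives $\mathbb E[N_r(N_r-1)\mid b_r=1]\le\lambda(\lambda+2D/k)$. With $T=\lceil1/\epsilon\rceil$, it follows that
$$\mathbb E[N_r\mathbf 1_{N_r>T}\mid b_r=1]\le\lambda/100.\tag{7}$$

Suppose that an $(\epsilon,\delta)$-edge private generator has error at most $\eta/100$ on every $P_b$, and let $H$ be its output. Let $\hat\omega$ be the first member of $\mathcal C$, in a fixed order, whose graph is within $\eta$ of $H$. Put $Y_r=\min\{N_r(\hat\omega),T\}$, and put all $Y_r=0$ if there is no such member. Each $Y_r$ is a function of $H$ alone, and $\sum_rY_r\le1.01M$. For $j\in\{0,1\}$, write
$$W_j=\mathbb E\sum_{r:\,b_r=j}Y_r.$$

*Consequence of accuracy.* Given $b$, couple $H$ with a configuration $\omega^*$ from the model $P_b$ so that $\mathbb E\,d_{FGW}(H,G^*)\le\eta/100$. With probability at least $0.98$, both $\omega^*\in\mathcal C$ and $d_{FGW}(H,G^*)\le\eta$ hold. On this event, (6) applies to $\hat\omega$ and $\omega^*$. Also $N_r(\omega^*)=0$ whenever $b_r=0$. Using (7) for the truncation, we obtain
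$$W_0\le0.01M+0.02\cdot1.01M\le0.04M,$$
$$W_1\ge0.98\,(0.99-0.01)M-0.01M\ge0.95M.$$

*Consequence of privacy.* Take an input drawn with $b_r=1$, and delete its $N_r$ edges with tag pair $r$. The result is distributed as an input with $b_r=0$.

If $N_r\le T$, group privacy and $\epsilon T\le2$ show that the two outputs satisfy the privacy inequality with parameters $(2,e^2N_r\delta)$. If $N_r>T$, we use $Y_r\le N_r$. Since $0\le Y_r\le T$ and $T\delta\le0.02$,
$$\mathbb E[Y_r\mid b_r=1]\le e^2\,\mathbb E[Y_r\mid b_r=0]+0.02e^2\lambda+0.01\lambda.$$
Summing over $r$ with weight $1/2$ gives $W_1\le e^2W_0+0.16M<0.5M$. This is a contradiction. ∎

To verify (6), we use Lemma 2.1 to relabel $\omega'$ so that the identity has edit cost at most $6\eta$. The edge sets then satisfy $|E\triangle E'|\le3\eta nD$. If $B$ is the set of vertices whose tags differ, then
$$\sum_r|N_r(\omega)-N_r(\omega')|\le3\eta nD+\sum_{v\in B}(\deg_Gv+\deg_{G'}v).\tag{8}$$

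**Proof of part 2.** Take $\gamma=1$, $h=\lceil(400\sqrt{\epsilon nD})^{1/d}\rceil$ and $k=h^d$. Then $\epsilon(\lambda+2D/k)\le1/100$. The types are the nonzero tags, and equal tags are never joined. The attributes are the centres of the $h^d$ cubes of side $1/h$.

Let $\mathcal C$ be the set of configurations with $\sum_v(\deg v)^2\le1000nD^2$. This sum has mean at most $2nD^2$, so $\mathbb P(\mathcal C)\ge0.998$. Distinct tags have attributes at distance at least $1/h$, so $|B|\le6\eta hn$. By the Cauchy–Schwarz inequality, the right side of (8) is at most
$$\big(3\eta+2\sqrt{6000\,\eta h}\big)nD.$$
Thus (6) holds with $\eta=c/h$ for a small absolute constant $c$, and Lemma C.2 applies. ∎

**Proof of part 1.** All attributes are equal in this construction. Put
$$k=\lceil D\sqrt{\epsilon n}\rceil,\qquad m=\lceil\log^2n\rceil.$$
By (1) and the lower bound on $D$, we have $\epsilon(\lambda+2D/k)\to0$, $\log m=o(D)$, and
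$$\log(k+m)\le\frac{D}{e(1+\beta)}+o(D).\tag{9}$$
We will choose a small constant $\zeta=\zeta(\beta)>0$, put $\gamma=\zeta/200$, and then choose a constant $\eta\le\gamma$.

*Step 1: A rigid matrix and a code.* We claim that there are a symmetric matrix $\Phi\in\{0,1\}^{m\times m}$ and sets $S_1,\dots,S_k\subseteq[m]$ with the two properties below. Write $\Phi_i=\{j:\Phi_{ij}=1\}$. All $o(1)$ terms are uniform.

(a) $|S_a|=(e^{-1}+o(1))m$. Moreover $|S_a\cap S|\le(e^{-2}+o(1))m$ whenever $S=\Phi_i$ for some $i$, or $S=S_{a'}$ with $a'\ne a$.

(b) Every permutation $\phi$ of $[m]$ satisfies
$$\frac{\#\{i:\phi(i)\ne i\}}m\le\frac3{m^2}\sum_{i,j}|\Phi_{ij}-\Phi_{\phi(i)\phi(j)}|+o(1).$$

To prove this, choose the entries $\Phi_{ij}$ with $i\le j$, and all memberships in the sets $S_a$, independently with probability $1/e$. Since $\log(k+m)=o(m)$, Hoeffding's inequality and a union bound give (a).

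For (b), suppose $\phi(i)\notin\{i,j\}$. Then the two entries being compared are independent, and differ with probability $\frac2e(1-\frac1e)>\frac13$. So if $\phi$ moves $t$ points, the sum has mean at least $t(m-1)/3$. One entry changes the sum by at most 4. By the bounded differences inequality, a downward deviation of $m^{7/4}$ has probability at most $e^{-m^{3/2}/8}=o(1/m!)$. This proves (b). We now fix $\Phi$ and the sets $S_a$.

*Step 2: The model.* A type is a pair $z=(\chi,a)$, where the *colour* $\chi$ is uniform on $[m]$ and independent of the tag $a$. Vertices with tag 0 are called *anchors*. Put $S(z)=\Phi_\chi$ if $a=0$, and $S(z)=S_a$ otherwise.

A vertex of type $z$ is joined to an anchor of colour $\chi'$ with probability $\frac Dn\mathbf 1\{\chi'\in S(z)\}$. This rule is symmetric between anchors. Equal nonzero tags are never joined, and distinct nonzero tags are joined according to $b$.

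*Step 3: Typical configurations.* Call a vertex $v$ with tag $a\ne0$ *ambiguous* if, for some type $z$ with tag different from $a$, all but at most $3\zeta D$ anchor neighbours of $v$ have colour in $S(z)$.

Let $t_n\to0$ sufficiently slowly. Let $\mathcal C$ consist of the configurations with the following five properties.

- **(C1)** Every anchor neighbour of a vertex $v$ has colour in $S(z_v)$.
- **(C2)** At most $2\gamma n$ vertices are not anchors. The empirical law of the colours is within $t_n$ of uniform in total variation.
- **(C3)** For all $U,V\subseteq[n]$, at most $D|U||V|/n+t_nnD$ ordered pairs in $U\times V$ are edges.
- **(C4)** For every set $V$ of anchors and every $\chi':V\to[m]$, the set $Z=\{(u,v)\in V^2:\Phi_{\chi_u\chi_v}=1,\ \Phi_{\chi'_u\chi'_v}=0\}$ contains at least $D|Z|/n-t_nnD$ ordered pairs that are edges.
- **(C5)** At most $t_nn$ vertices are ambiguous.

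We show that $\mathbb P(\mathcal C)\to1$. Property (C1) holds surely. Property (C2) holds with high probability because $m=o(n)$.

Given the types and $b$, each count in (C3) and (C4) is a sum of independent variables in $[0,2]$ with total mean at most $nD$. By Bernstein's inequality, a deviation of $t_nnD/2$ has probability at most $2e^{-ct_n^2nD}$. There are at most $4^n+(m+1)^n=e^{o(nD)}$ such counts. Diagonal pairs affect the means by at most $D$. A union bound gives both properties.

For (C5), consider a vertex with tag $a\ne0$. Its number of anchor neighbours is binomial with mean $(1-\gamma+o(1))D/e$. With probability $1-o(1)$, this number is at least $\ell=\lceil(1-\zeta)D/e\rceil$. Given the set of these neighbours, their colours are independent and uniform on $S_a$.

By (a), each of these colours lies in a given competing set $S(z)$ with probability at most $e^{-1}+o(1)$. Put $j=\lfloor3\zeta D\rfloor$. The probability that at least $\ell-j$ of the first $\ell$ colours lie in $S(z)$ is at most
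$$\binom\ell j\big(e^{-1}+o(1)\big)^{\ell-j}\le\exp\Big(-\big(1-O(\zeta\log(1/\zeta))-o(1)\big)\frac De\Big).$$
There are at most $k+m$ competing sets. By (9), we can fix $\zeta=\zeta(\beta)$ so small that the union bound tends to zero. Markov's inequality then gives (C5).

*Step 4: Close configurations have nearly the same colours.* Let $\omega,\omega'\in\mathcal C$ be labelled so that $|E\triangle E'|\le3\eta nD$. Let $V$ be the set of vertices that are anchors in both. By (C2), $|V|\ge(1-4\gamma)n$.

By (C1), an edge $uv$ of $G$ inside $V$ with $\Phi_{\chi'_u\chi'_v}=0$ is absent from $G'$. The same holds with the two configurations exchanged. Apply (C4) to both, and add the at most $8\gamma n^2$ pairs outside $V^2$. This gives
$$\frac1{n^2}\sum_{u,v}|\Phi_{\chi_u\chi_v}-\Phi_{\chi'_u\chi'_v}|\le6\eta+8\gamma+o(1).$$

By (C2), the empirical law of the pairs $(\chi_v,\chi'_v)$ is within $o(1)$ in total variation of $\Pi/m$, for some doubly stochastic $m\times m$ matrix $\Pi$. Apply (2) with $A=A'=\Phi$, and then (b). The off-diagonal mass of $\Pi/m$ is therefore at most $9(6\eta+8\gamma)+o(1)$.

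Let $V_0$ consist of the vertices that lie outside $V$ or have $\chi_v\ne\chi'_v$. For large $n$,
$$|V_0|\le(76\gamma+54\eta+o(1))n\le\zeta n.$$

*Step 5: They have nearly the same tags.* Let $U_1$ be the set of vertices with more than $2\zeta D$ neighbours in $V_0$ in the graph $G$. By (C3),
$$2\zeta D|U_1|\le\zeta D|U_1|+t_nnD,$$
so $|U_1|=o(n)$. Let $U_2$ be the set of vertices that meet more than $\zeta D$ edges of $E\triangle E'$. Then $|U_2|\le6\eta n/\zeta$.

Suppose that $v\notin U_1\cup U_2$ has a nonzero tag in $\omega$ and a different tag in $\omega'$. All but at most $3\zeta D$ of its neighbours in $G$ lie outside $V_0$ and are also its neighbours in $G'$. By (C1) for $\omega'$, their colours lie in $S(z'_v)$. Hence $v$ is ambiguous in $\omega$.

Using (C5), and then exchanging the two configurations, we get $|B|\le(12\eta/\zeta+o(1))n$. By (C3) and (8),
$$\sum_r|N_r(\omega)-N_r(\omega')|\le\big(3\eta+24\eta/\zeta+o(1)\big)nD.$$
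Since $M\sim\gamma^2nD/4$, condition (6) holds for a sufficiently small constant $\eta=\eta(\beta)>0$. Lemma C.2 gives $R_{\rm edge}\ge\eta/100$. ∎
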